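\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\let\emptyset=\varnothing
\newcommand{\lra}{\mathop{\Longrightarrow}\limits}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ntau}{\overline{\tau}}
\newcommand{\query}[2]{\langle{#1}\,|\,{#2}\rangle}
\newcommand{\sat}[2]{\mathit{sat}({#1},{#2})}
\newcommand{\Set}[1]{\mathit{Set}({#1})}

\begin{document}

\title{A Short Proof of a Corrected Characterization of
Derivation Neutral Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Derivation neutral filters serve to prove non-termination of binary
constraint logic programs. In 2005, Payet and Mesnard stated that their
operational definition (DN) is equivalent to a logical one (DNlog)
whenever every value is denoted by a ground term. That statement is
false as printed, and their 2009 journal article changes both
definitions. We keep the original definitions and prove, under the same
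hypothesis, that a filter is DN if and only if it is DNlog and closed
under the rule. The proof reads a derivation step as a relational image
and DNlog as a simulation condition, after which each direction takes a
few lines. The equivalence for the 2009 definitions follows under the
same hypothesis. We also show that the non-termination test of 2005 is
sound as it stands.
\end{abstract}


\section{Introduction}

A classical way to show that a logic program does not terminate is to
find a binary clause whose body is more general than its head. Such
clauses can be drawn from the binary unfoldings of the program, which
preserve its termination behaviour~\cite{CT99}. Payet and Mesnard
strengthened this test by exempting some argument positions from the
comparison, both in logic programming~\cite{PM06} and in constraint
logic programming (CLP)~\cite{PM04}.

In~\cite{PM05}, the exempted positions of a CLP predicate come with a
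condition on their values, and the two together form a \emph{filter}.
The test applies to filters that are \emph{derivation neutral} (DN), a
property that quantifies over all queries. The main theorem
of~\cite{PM05}, its Theorem~2, asserts that DN is equivalent to the
validity of one first order formula (DNlog), provided that each value of
the domain is denoted by a ground term.

That theorem cannot be proved as printed, because DNlog does not imply DN
(Example~\ref{ex-counter}). The obstacle was found by Payet and Mesnard
themselves. Their journal article~\cite{PM09} strengthens both
definitions, proves an equivalence between the new ones, and shows by an
example that the earlier formula does not imply the new operational
notion.

Our contribution is a short proof of a corrected theorem about the
original definitions. Call a filter \emph{closed} when the rule leads
from values that pass the filter only to values that pass it. Under the
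ground term hypothesis, we show (Theorem~\ref{thm-main}) that
\[\text{DN}\quad\Longleftrightarrow\quad\text{DNlog and closed},\]
and the implication from right to left does not need that hypothesis.
This contains the true half of the printed theorem and says exactly when
the other half fails. The equivalence for the definitions of~\cite{PM09}
is a corollary.

The proof is short because it removes the syntax at the outset. A rule is
a binary relation, and a derivation step computes the image of a set under
this relation. Renamed rules occur only in the proof of this fact. DNlog
then becomes a property of the images of singletons. Correctness follows
by taking unions, and completeness by specializing to singletons.

Section~\ref{sec-prelim} fixes the notation and Sect.~\ref{sec-image}
describes derivation steps as images. In Sect.~\ref{sec-main} we prove the
characterization and the soundness of the non-termination test.
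Section~\ref{sec-earlier} relates the results and the method to earlier
work.


\section{Preliminaries}\label{sec-prelim}

The notions in this section come from~\cite{PM05}; see~\cite{JMMS98} for
background on CLP. No result of these papers is used in our proofs.

\subsection{Operational Semantics}

Constraints are interpreted in a structure $\D$ with domain $D$, where $=$
is the identity. We write $\D\models_v\phi$ when the valuation $v$ satisfies
$\phi$, and $\D\models\phi$ when all valuations do. As in~\cite{PM05}, there
are infinitely many variables, and the solver accepts a constraint exactly
when it is satisfiable in $\D$. Our examples use the domain $\mathit{Term}$
of finite trees.

A \emph{query} $\query{p(\tilde u)}{d}$ consists of a program predicate $p$
applied to terms $\tilde u$, and of a finite conjunction $d$ of primitive
constraints. Throughout, we fix a \emph{rule}
\[r:=p(\tilde X)\leftarrow c\diamond q(\tilde Y)\]
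in the normal form for which DNlog is defined: the variables listed in
$\tilde X,\tilde Y$ are pairwise distinct and $c$ is a satisfiable finite
conjunction of primitive constraints. The other variables of $c$ are
\emph{local}.

Let $S:=\query{p(\tilde u)}{d}$, and let
$p(\tilde X')\leftarrow c'\diamond q(\tilde Y')$ be a variant of $r$ sharing
no variable with $S$. If the constraint of
\begin{equation}\label{eq-step}
  T:=\query{q(\tilde Y')}{\tilde X'=\tilde u\land c'\land d}
\end{equation}
is satisfiable, then $S\lra_r T$ is a \emph{derivation step}. A query
\emph{loops} with respect to $\{r\}$ if it starts an infinite sequence of
steps, each using a variant of $r$ with fresh variables.

\subsection{Sets Described by Queries}

A \emph{point} is an atom whose arguments are elements of $D$. The query
$S:=\query{p(\tilde u)}{d}$ describes the set of points
\[\Set{S}:=\{p(v(\tilde u))\mid\D\models_v d\}\;.\]
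A query $S'$ is \emph{more general than} $S$ if $\Set{S}\subseteq\Set{S'}$.
For completeness we need the following property of the constraint domain.
\begin{description}
\item[(P)] For each point $\alpha$, some query describes $\{\alpha\}$.
\end{description}
The hypothesis of~\cite[Theorem~2]{PM05}, that each element of $D$ is the
value of a ground term, implies (P): use $\query{p(\tilde a)}{\mathit{true}}$
with suitable ground terms $\tilde a$.

\subsection{Filters}

A \emph{set of positions} $\tau$ selects a set $\tau(p)$ of argument positions
for each program predicate $p$, and $\ntau$ selects the remaining ones. The
\emph{projection} of an atom or point $p(\tilde u)$ on $\tau$ is
$p_\tau(\tilde u_\tau)$, where $\tilde u_\tau$ lists the selected arguments in
order and $p_\tau$ is a new symbol specific to $p$. A query is projected by
projecting its atom. Thus, for any set of positions $\tau$,
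\begin{equation}\label{eq-proj}
  \Set{S_\tau}=\{\alpha_\tau\mid\alpha\in\Set{S}\}\;.
\end{equation}

\begin{definition}[Filter]
A \emph{filter} $\Delta:=(\tau,\delta)$ consists of a set of positions $\tau$
and, for each program predicate $p$, a query $\delta(p)$ with predicate
$p_\tau$ and a satisfiable constraint. A query $S$ with predicate $p$
\emph{satisfies} $\Delta$ if $\Set{S_\tau}\subseteq\Set{\delta(p)}$. A query
$S'$ is \emph{$\Delta$-more general than} $S$ if $S'$ satisfies $\Delta$ and
$\Set{S_{\ntau}}\subseteq\Set{S'_{\ntau}}$.
\end{definition}
From here on, $\Delta:=(\tau,\delta)$ is an arbitrary filter.


\section{Derivation Steps as Images}\label{sec-image}

The rule $r$ defines a relation between points:
\[R:=\{\,(p(v(\tilde X)),\,q(v(\tilde Y)))\mid\D\models_v c\,\}\;.\]
Every variant of $r$ defines the same relation. We write $R(\alpha)$ for
$\{\beta\mid(\alpha,\beta)\in R\}$ and $R(U)$ for
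$\bigcup_{\alpha\in U}R(\alpha)$.

\begin{lemma}[Image]\label{lem-image}
A query $S$ has a derivation step with respect to $r$ if and only if
$R(\Set{S})\neq\emptyset$. For each step $S\lra_r T$, we have
$\Set{T}=R(\Set{S})$.
\end{lemma}
\begin{proof}
If the predicate of $S$ is not $p$, there is no step and the image is empty.
Otherwise, take any variant of $r$ sharing no variable with $S$ and form $T$
as in~(\ref{eq-step}). A point $\beta$ lies in $R(\Set{S})$ exactly when
there are solutions $v$ of $d$ and $w$ of $c'$ with $w(\tilde X')=v(\tilde u)$
and $\beta=q(w(\tilde Y'))$. Since $S$ and the variant share no variable, $v$
and $w$ can be merged into one valuation, so this condition says that
$\beta\in\Set{T}$. Finally, $S\lra_r T$ is a step exactly when
$\Set{T}\neq\emptyset$.
\qed
\end{proof}


\section{Derivation Neutrality Using Simulations}\label{sec-main}

\subsection{The Operational and Logical Definitions}

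For a query $S$ and terms $\tilde s$, choose a variant
$\query{p(\tilde u)}{d}$ of $S$ sharing no variable with $\tilde s$. The
formula $\sat{\tilde s}{S}$ is $\tilde s=\tilde u\land d$ with the variables
of this variant existentially quantified. By the definition of
$\mathit{Set}$, it holds under $v$ exactly when $p(v(\tilde s))\in\Set{S}$.
The next two notions are Definitions~9 and~12 of~\cite{PM05}.

\begin{definition}[Derivation Neutral]\label{def-DN}
$\Delta$ is \emph{DN} for $r$ if, whenever $S\lra_r T$ and $S'$ is
$\Delta$-more general than $S$, some step $S'\lra_r T'$ yields a query $T'$
that is $\Delta$-more general than $T$.
\end{definition}

\begin{definition}[Logical Derivation Neutral]\label{def-DNlog}
Let $\mathcal{Y}$ consist of the local variables of $r$ and the variables in
$\tilde Y_\tau$. Then $\Delta$ is \emph{DNlog} for $r$ if
\[\D\models c\rightarrow\forall_{\tilde X_\tau}\big[
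  \sat{\tilde X_\tau}{\delta(p)}\rightarrow
  \exists_{\mathcal{Y}}[\sat{\tilde Y_\tau}{\delta(q)}\land c]\big]\;.\]
\end{definition}

The following example adapts the one given after Theorem~4.27
in~\cite{PM09}.

\begin{example}\label{ex-counter}
In $\mathit{Term}$, with $p$ as the only program predicate, take
\[r:=p(X)\leftarrow\mathit{true}\diamond p(Y),\qquad \tau(p):=\{1\},\qquad
  \delta(p):=\query{p_\tau(a)}{\mathit{true}},\]
where $a$ is a constant. The filter is DNlog, since
$\forall X[X=a\rightarrow\exists Y\,(Y=a)]$ is true. The query
$S:=\query{p(a)}{\mathit{true}}$ is $\Delta$-more general than itself and has
a derivation step. But the result of any such step describes all the points
$p(t)$, so it does not satisfy $\Delta$. Hence $\Delta$ is not DN. As every
finite tree is denoted by a ground term, this refutes Proposition~2 and
Theorem~2 of~\cite{PM05} as printed.
\end{example}

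DNlog provides \emph{some} successor that passes the filter, whereas DN needs
\emph{all} successors to pass it. We name the missing requirement.

\begin{definition}[Closed]\label{def-closed}
$\Delta$ is \emph{closed} for $r$ if
\[\D\models[\sat{\tilde X_\tau}{\delta(p)}\land c]\rightarrow
  \sat{\tilde Y_\tau}{\delta(q)}\;.\]
\end{definition}

\subsection{Filters as Relations on Points}

Let $F$ be the set of points that pass the filter: a point $\alpha$ with
predicate $p'$ is in $F$ when $\alpha_\tau\in\Set{\delta(p')}$. For points
$\alpha,\alpha'$ and sets of points $U,U'$, we write
\[\begin{array}{l@{\quad\text{if}\quad}l}
  \alpha\preceq\alpha' & \alpha_{\ntau}=\alpha'_{\ntau}
     \text{ and }\alpha'\in F,\\[2pt]
  U\sqsubseteq U' & \text{for each }\alpha\in U\text{ there is }
     \alpha'\in U'\text{ with }\alpha\preceq\alpha'.
\end{array}\]
Notice that $\alpha\preceq\alpha$ holds exactly when $\alpha\in F$, and that
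$\emptyset\neq U\sqsubseteq U'$ forces $U'\neq\emptyset$. The next lemma
restates the definitions in this notation. Its last item says that
$\preceq$ is a simulation for $R$.

\begin{lemma}[Translation]\label{lem-trans}\hspace{0cm}
\begin{enumerate}
\item[(a)] $S'$ is $\Delta$-more general than $S$ if and only if
  $\Set{S}\sqsubseteq\Set{S'}\subseteq F$.
\item[(b)] $\Delta$ is closed for $r$ if and only if $R(F)\subseteq F$.
\item[(c)] $\Delta$ is DNlog for $r$ if and only if
  $R(\alpha)\sqsubseteq R(\alpha')$ whenever $\alpha\preceq\alpha'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By~(\ref{eq-proj}), $S'$ satisfies $\Delta$ exactly when
$\Set{S'}\subseteq F$. In that case, (\ref{eq-proj}) applied to $\ntau$ shows
that $\Set{S_{\ntau}}\subseteq\Set{S'_{\ntau}}$ means
$\Set{S}\sqsubseteq\Set{S'}$.

(b) Under a valuation $v$, the two $\mathit{sat}$ formulas of
Definition~\ref{def-closed} say that $p(v(\tilde X))\in F$ and that
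$q(v(\tilde Y))\in F$.

(c) Read the formula of Definition~\ref{def-DNlog} from left to right,
recalling that the variables in $\tilde X,\tilde Y$ are pairwise distinct.
The solutions of the premise $c$ give exactly the pairs
$(\alpha,\beta)\in R$. The new values of $\tilde X_\tau$ that satisfy
$\sat{\tilde X_\tau}{\delta(p)}$ give exactly the points $\alpha'$ with
$\alpha\preceq\alpha'$. The quantifier $\exists_{\mathcal{Y}}$ keeps the values
of $\tilde X$ and $\tilde Y_{\ntau}$ and releases all other variables of $r$.
It therefore asks for some $\beta'\in R(\alpha')$ with
$\beta'_{\ntau}=\beta_{\ntau}$ and $\beta'\in F$, that is, with
$\beta\preceq\beta'$.
\qed
\end{proof}

Taking unions in (c), we see that for a DNlog filter
\begin{equation}\label{eq-mono}
  U\sqsubseteq U'\quad\text{implies}\quad R(U)\sqsubseteq R(U')\;.
\end{equation}

\subsection{A Corrected Logical Characterization}

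Correctness does not require (P).

\begin{proposition}\label{prop-correct}
If $\Delta$ is DNlog and closed for $r$, then $\Delta$ is DN for $r$.
\end{proposition}
\begin{proof}
Let $S\lra_r T$ and let $S'$ be $\Delta$-more general than $S$, so that
$\Set{S}\sqsubseteq\Set{S'}\subseteq F$. By Lemma~\ref{lem-image},
(\ref{eq-mono}) and Lemma~\ref{lem-trans}(b),
\[\emptyset\neq\Set{T}=R(\Set{S})\sqsubseteq R(\Set{S'})\subseteq R(F)
  \subseteq F\;.\]
Hence $R(\Set{S'})$ is not empty, and Lemma~\ref{lem-image} gives a step
$S'\lra_r T'$ with $\Set{T'}=R(\Set{S'})$. By Lemma~\ref{lem-trans}(a), the
display says that $T'$ is $\Delta$-more general than $T$.
\qed
\end{proof}

\begin{theorem}\label{thm-main}
Assume (P), which holds in particular if each element of $D$ is the value of
a ground term. Then $\Delta$ is DN for $r$ if and only if $\Delta$ is DNlog
and closed for $r$.
\end{theorem}
\begin{proof}
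One direction is Proposition~\ref{prop-correct}. Suppose that $\Delta$ is DN,
and let $\alpha\preceq\alpha'$ with $R(\alpha)\neq\emptyset$. Choose queries
$S$ and $S'$ describing $\{\alpha\}$ and $\{\alpha'\}$. By
Lemmas~\ref{lem-image} and~\ref{lem-trans}(a), $S$ has a derivation step,
$S'$ is $\Delta$-more general than $S$, and the conclusion of DN reads
\[R(\alpha)\sqsubseteq R(\alpha')\subseteq F\;.\]
The first relation is the condition of Lemma~\ref{lem-trans}(c). For
$\alpha\in F$ we may take $\alpha':=\alpha$, and the second relation gives
$R(\alpha)\subseteq F$, the condition of Lemma~\ref{lem-trans}(b). Both
conditions are trivial when $R(\alpha)=\emptyset$. So $\Delta$ is DNlog and
closed.
\qed
\end{proof}

Under (P), the printed equivalence therefore fails exactly for the filters
that are DNlog without being closed.

\subsection{Loop Inference}

The non-termination test of~\cite{PM05} was justified through the false
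implication from DNlog to DN. It is nevertheless sound, and needs neither
closedness nor~(P).

\begin{proposition}\label{prop-loop}
If $\Delta$ is DNlog for $r$ and $\query{q(\tilde Y)}{c}$ is $\Delta$-more
general than $\query{p(\tilde X)}{c}$, then $\query{p(\tilde X)}{c}$ loops
with respect to $\{r\}$.
\end{proposition}
\begin{proof}
Put $U_0:=\Set{\query{p(\tilde X)}{c}}$ and $U_{n+1}:=R(U_n)$. The set $U_0$
is the domain of $R$, so $U_1$ is its range, namely
$\Set{\query{q(\tilde Y)}{c}}$. Thus $U_0\sqsubseteq U_1$ by
Lemma~\ref{lem-trans}(a), and $U_n\sqsubseteq U_{n+1}$ for all $n$
by~(\ref{eq-mono}). As $c$ is satisfiable, $U_0$ is not empty, so no $U_n$ is
empty. By Lemma~\ref{lem-image}, whose proof allows any fresh variant of $r$,
a query describing $U_n$ has a step to a query describing $U_{n+1}$. This
yields an infinite derivation.
\qed
\end{proof}


\section{Connections with Earlier Results}\label{sec-earlier}

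We first give two cases in which the printed theorem needs no change. A
filter is \emph{open} if each $\delta(p)$ is
$\query{p_\tau(\tilde Z)}{\mathit{true}}$ with distinct variables $\tilde Z$;
this is the setting of~\cite{PM04}. The rule $r$ is \emph{deterministic} if
each $R(\alpha)$ has at most one element.

\begin{corollary}
Assume (P). If $\Delta$ is open or $r$ is deterministic, then $\Delta$ is DN
for $r$ if and only if it is DNlog for $r$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm-main}, it suffices to show that DNlog implies closed. If
$\Delta$ is open, $F$ contains every point. If $r$ is deterministic, let
$\alpha\in F$ and $R(\alpha)=\{\beta\}$. From $\alpha\preceq\alpha$,
Lemma~\ref{lem-trans}(c) gives $\beta\preceq\beta$, that is, $\beta\in F$.
\qed
\end{proof}

Next, we turn to the journal version. Definition~4.18 of~\cite{PM09} adds to
DN the requirement that $T$ satisfy $\Delta$ for every step $S\lra_r T$. We
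call such a filter \emph{strongly DN}. Definition~4.24 of~\cite{PM09}
replaces DNlog by two conditions:
\begin{description}
\item[(DNlog1)] $\D\models c\rightarrow\forall_{\tilde X_\tau}
  [\sat{\tilde X_\tau}{\delta(p)}\rightarrow\exists_{\mathcal{Y}}\,c]$,
\item[(DNlog2)] $\D\models c\rightarrow\sat{\tilde Y_\tau}{\delta(q)}$.
\end{description}
Correctness and completeness for these notions (compare Theorems~4.27
and~4.29 of~\cite{PM09}) follow from the results above.

\begin{corollary}\label{cor-journal}
If (DNlog1) and (DNlog2) hold, then $\Delta$ is strongly DN for $r$. Under
(P), the converse holds too.
\end{corollary}
\begin{proof}
(DNlog2) says that the range of $R$ lies in $F$. By Lemma~\ref{lem-image},
the result of each step describes a subset of this range, and a step from
$\query{p(\tilde X)}{\mathit{true}}$ gives the whole range. So (DNlog2) is
equivalent to the added requirement. When it holds, $\Delta$ is closed and
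$c$ is equivalent to $\sat{\tilde Y_\tau}{\delta(q)}\land c$, which makes
(DNlog1) equivalent to DNlog. Now apply Proposition~\ref{prop-correct} and
Theorem~\ref{thm-main}.
\qed
\end{proof}

The class of filters described by Theorem~\ref{thm-main} is strictly larger
than that of Corollary~\ref{cor-journal}.

\begin{example}[Example~\ref{ex-counter} continued]
Keep the filter and take the rule $p(X)\leftarrow Y=X\diamond p(Y)$. Then $R$
is the identity, so $\Delta$ is DNlog and closed, hence DN. It is not strongly
DN: for a constant $b\neq a$, a step from $\query{p(b)}{\mathit{true}}$ gives
a query that does not satisfy $\Delta$.
\end{example}

Several ingredients of our proof are borrowed. Testing DN on queries that
describe single points is the idea of the proof sketch in~\cite{PM05}, and
the first assertion of Lemma~\ref{lem-image} is Lemma~1 of that paper. The
reading of $\mathit{sat}$ as membership is Lemma~4.23 of~\cite{PM09}, and, as
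we recall it, the formulation (P) also comes from that article. Interpreting
a rule by its instances over $D$ is standard in CLP~\cite{JL87,JMMS98}.
Simulations go back to Milner~\cite{Mil71}, and $\sqsubseteq$ is the usual
lower (Hoare) extension of a relation to sets. Payet~\cite{Pay24} uses a
commutation property of the same kind to treat loops abstractly. The contrast
between some successor and all successors also separates recurrent
sets~\cite{GHMRX08} from closed recurrence sets~\cite{CCFNO14}.

The simplification comes from the equality $\Set{T}=R(\Set{S})$ together with
Lemma~\ref{lem-trans}(c), which serve both directions. The sketch
in~\cite{PM05} covers one direction. It carries two valuations, four queries
and a renamed rule through the quantifiers of DNlog, and only outlines the
construction of the final witness. Here no valuation or renamed rule occurs
in the proofs of Proposition~\ref{prop-correct} and Theorem~\ref{thm-main}.
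The article~\cite{PM09} states separate lemmas on variants, derivation steps,
projections and transitivity, and defers its detailed proofs to appendices.
We have not examined those appendices, so our comparison with~\cite{PM09}
concerns its definitions and the development stated in its main text.


\section{Conclusion}

When every point can be described by a query, a filter is derivation neutral
exactly when the relation $\preceq$ that it induces is a simulation and the
set $F$ that it accepts is invariant under the rule. The formula
of~\cite{PM05} expresses the first condition only, which explains why the
printed equivalence fails. That condition alone still suffices for the
non-termination test. The definitions of~\cite{PM09} correspond to the
special case in which the whole range of the rule lies in $F$.


\begin{thebibliography}{11}

\bibitem{CCFNO14}
H.-Y. Chen, B.~Cook, C.~Fuhs, K.~Nimkar, and P.~O'Hearn.
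Proving nontermination via safety.
In \emph{Proc. TACAS 2014}, LNCS 8413, pages 156--171. Springer, 2014.

\bibitem{CT99}
M.~Codish and C.~Taboch.
A semantic basis for the termination analysis of logic programs.
\emph{Journal of Logic Programming}, 41(1):103--123, 1999.

\bibitem{GHMRX08}
A.~Gupta, T.~A. Henzinger, R.~Majumdar, A.~Rybalchenko, and R.-G. Xu.
Proving non-termination.
In \emph{Proc. POPL 2008}, pages 147--158. ACM, 2008.

\bibitem{JL87}
J.~Jaffar and J.-L. Lassez.
Constraint logic programming.
In \emph{Proc. POPL 1987}, pages 111--119. ACM, 1987.

\bibitem{JMMS98}
J.~Jaffar, M.~Maher, K.~Marriott, and P.~Stuckey.
The semantics of constraint logic programs.
\emph{Journal of Logic Programming}, 37(1--3):1--46, 1998.

\bibitem{Mil71}
R.~Milner.
An algebraic definition of simulation between programs.
In \emph{Proc. IJCAI 1971}, pages 481--489, 1971.

\bibitem{Pay24}
E.~Payet.
Non-termination in term rewriting and logic programming.
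\emph{Journal of Automated Reasoning}, 68, 2024. arXiv:2312.13949.

\bibitem{PM04}
E.~Payet and F.~Mesnard.
Non-termination inference for constraint logic programs.
In \emph{Proc. SAS 2004}, LNCS 3148, pages 377--392. Springer, 2004.

\bibitem{PM05}
E.~Payet and F.~Mesnard.
An improved non-termination criterion for binary constraint logic programs.
In \emph{Proc. WLPE 2005}. arXiv:cs/0508106.

\bibitem{PM06}
E.~Payet and F.~Mesnard.
Nontermination inference of logic programs.
\emph{ACM Transactions on Programming Languages and Systems},
28(2):256--289, 2006. arXiv:cs/0406041.

\bibitem{PM09}
E.~Payet and F.~Mesnard.
A non-termination criterion for binary constraint logic programs.
\emph{Theory and Practice of Logic Programming}, 9(2):145--164, 2009.
Numbering as in arXiv:0807.3451.

\end{thebibliography}

\end{document}
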